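# GLOBAL CONTROLLABILITY TO HOMOGENEOUS STATES AND VELOCITY TRACKING FOR THE CAHN–HILLIARD–NAVIER–STOKES SYSTEM BY A LOCALIZED MASS SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cahn–Hilliard–Navier–Stokes system with quartic potential, constant mobility and no-slip walls in a smooth bounded domain of dimension two or three. The viscosity is Lipschitz, lies between two positive constants and has limits at $\pm\infty$. The only control is an unconstrained scalar mass source, supported in an arbitrary nonempty open set. From any finite energy state we construct controlled weak solutions with each of the following properties. After an arbitrarily short initial interval, the velocity follows any prescribed continuous path of solenoidal fields, with any accuracy in $L^2$. The fluid comes exactly to rest in an arbitrarily short time, at any sufficiently large constant concentration. Any homogeneous state is reached exactly in a time which depends neither on the initial data nor on the target. The concentration leaves $[-1,1]$ along these solutions. The key step is that the mean capillary forces of concentration waves emitted from the control region generate a dense cone of forces on the whole domain.

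## Introduction

In a binary mixture it may be possible to add or withdraw one component at a small inlet, while no force can be applied to the fluid. Dharmatti and Greeshma [8] take a mass source as the only control in an optimal control problem for the Cahn–Hilliard–Navier–Stokes (CHNS) system. Their costs measure the error of the concentration at finitely many sensors and the distance of the velocity from a desired field $\mathbf u_d$. They obtain optimal controls and first order conditions. A more basic question remains: which velocities can a mass source produce? The source reaches the fluid only through the capillary stress, which is quadratic. Hence the linearization at a homogeneous state gives no control of the velocity.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded, connected and smooth, and let $\omega\subset\Omega$ be open and nonempty. We study

$$\varphi'+\mathbf u\cdot\nabla\varphi=\Delta\mu+U,\qquad \mu=-\Delta\varphi+F'(\varphi),\qquad F(s)=\tfrac14(1-s^2)^2,\tag{1.1}$$

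$$\mathbf u'-2\nabla\cdot(\nu(\varphi)D\mathbf u)+(\mathbf u\cdot\nabla)\mathbf u+\nabla\pi=\mu\nabla\varphi,\qquad\nabla\cdot\mathbf u=0,\tag{1.2}$$

$$\partial_n\varphi=\partial_n\mu=0,\quad \mathbf u=\mathbf 0\ \text{ on }\partial\Omega,\qquad(\varphi,\mathbf u)(0)=(\varphi_0,\mathbf u_0).\tag{1.3}$$

Here $D\mathbf u$ is the symmetric gradient, and the control $U$ vanishes outside $\omega$. Under assumption [A1] below on $\nu$, and for arbitrary finite energy data, we construct controls and weak solutions which achieve the following.

1. **Tracking** (Theorem 3.5). For $0<\tau<T$, the velocity stays arbitrarily close in $L^2(\Omega)$, on all of $[\tau,T]$, to any given continuous path of solenoidal fields tangent to the wall.
2. **Exact stopping in any time** (Theorem 4.3(i)). For every $T>0$, the state $(c,\mathbf 0)$ is reached at time $T$ whenever $|c|\ge c_*(T)$. The threshold does not depend on the data.
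3. **Exact controllability in uniform time** (Theorem 4.3(ii)). Every state $(c,\mathbf 0)$, $c\in\mathbb R$, is reached at a time $T_0=T_0(\Omega,\omega,\nu)$. This includes the pure phases and the spinodal states.

No bound is imposed on the size of $U$, and $\varphi$ takes large values on the way. Where weak solutions are not known to be unique, the statements concern the solution that we construct.

The closest earlier results are local. Bag, Dharmatti, Majumdar and Mitra [2] control the one-dimensional Cahn–Hilliard–Burgers system near certain steady states through the concentration equation. Roy and Takahashi [20] prove local null controllability for the Navier–Stokes equations coupled through the same quadratic stress to a controlled heat equation. Whether a source with finitely many Fourier modes can steer a large flow through capillarity is asked in [13]. Global results are known for the Cahn–Hilliard equation alone on the torus [12], and for the Boussinesq system on the torus with a temperature control [19], where the coupling is linear.

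For a localized *body force*, J.-L. Lions' problem of small-time global controllability with no-slip walls was recently solved in [14, 18]; see also [15]. The tracking property is false in that setting when $\overline\omega\ne\overline\Omega$. Indeed, a uniform $L^2$ limit of such flows still solves the unforced equations outside $\overline\omega$. In this respect a localized mass source is a stronger control than a localized force.

The proof follows the spirit of Coron's return method [5]. We first raise the mean concentration to a large value $M$. Perturbations of the concentration then obey a heat equation with diffusivity $3M^2-1$, so fast oscillations emitted from $\omega$ fill $\Omega$, and the fluid feels their mean stress. We show that sums of the resulting forces approximate every force. A local exact controllability theorem, uniform in the target concentration, completes the argument.

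Several tools are borrowed. The density of the mean forces reduces to a variant of the linearized Calderón problem of [7]. A similar reduction, for the Stokes drift of potential flows, appears in [14, §4], and Lemma 3.1 is a close relative of Proposition 9 there. Our proof of that lemma uses spherical means and an induction of Helgason [11]. The local theorem combines the Lebeau–Robbiano method [17] with a quadratic realization of a stress and a superlinear iteration, as in [15, §3].

Section 2 fixes the notion of solution. Section 3 proves the tracking theorem, and Section 4 treats exact controllability. A spectral inequality is proved in the Appendix.

## 2. Notations and Preliminary results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\overline f$ for the mean of a real function $f$. Complex conjugates are written $f^*$. Let $V=H^1(\Omega)$ and $H^2_N=\{f\in H^2:\partial_nf=0\}$. The closures of the solenoidal test fields in $L^2$ and $H^1$ are $\mathbb G_{div}$ and $\mathbb V_{div}$. On $\mathbb V_{div}$ we have $2\|D\mathbf z\|^2=\|\nabla\mathbf z\|^2$. The nonnegative Neumann Laplacian is $A$, its first positive eigenvalue is $\lambda_1$, and the Stokes operator is $\mathcal S$.

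We assume throughout:

**[A1]** $\nu:\mathbb R\to[\nu_0,\nu_1]$ is Lipschitz, $\nu_0>0$, and the limits $\nu_\pm=\lim_{s\to\pm\infty}\nu(s)$ exist.

After shrinking $\omega$, we may assume that it is a ball with $\omega\Subset\Omega$. Fix a concentric ball $\omega_0\Subset\omega$ and a function $0\le\chi\in C_c^\infty(\omega)$ which is positive on the closure of $\omega_0$ and has $\overline\chi=1$. A control is *admissible* if it belongs to $L^\infty(0,T;W^{1,\infty}(\Omega))$ and vanishes outside $\omega$.

For a compact interval $I$, put
$$X(I)=C(I;V)\cap L^2(I;H^3\cap H^2_N),\qquad Y(I)=L^\infty(I;\mathbb G_{div})\cap L^2(I;\mathbb V_{div}).$$

**Definition 2.1.** A *weak solution* on $I=[t_0,t_1]$ is a pair $(\varphi,\mathbf u)\in X(I)\times Y(I)$, with $\varphi'\in L^2(I;V')$ and $\mathbf u$ weakly continuous in $\mathbb G_{div}$, such that
$$\langle\varphi',\xi\rangle-(\varphi\mathbf u,\nabla\xi)+(\nabla\mu,\nabla\xi)=(U,\xi),\tag{2.1}$$
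$$\langle\mathbf u',\mathbf z\rangle+2(\nu(\varphi)D\mathbf u,D\mathbf z)-(\mathbf u\otimes\mathbf u,\nabla\mathbf z)=(\nabla\varphi\otimes\nabla\varphi,\nabla\mathbf z)\tag{2.2}$$
for all $\xi\in V$ and $\mathbf z\in\mathbb V_{div}$. We also require, for $s=t_0$ and for almost every $s$, and for all $t\ge s$,
$$\tfrac12\|\mathbf u(t)\|^2+2\int_s^t(\nu(\varphi)D\mathbf u,D\mathbf u)\le\tfrac12\|\mathbf u(s)\|^2+\int_s^t(\nabla\varphi\otimes\nabla\varphi,\nabla\mathbf u).\tag{2.3}$$

**Proposition 2.2** (*Existence of a weak solution*). For every $(\varphi_0,\mathbf u_0)\in V\times\mathbb G_{div}$ and every admissible control there is a weak solution on $[0,T]$.

This is the standard Galerkin result; see [3], and [16, Theorem 1] for the source term. Inequality (2.3) passes to the limit as for Leray solutions. Indeed, the work term equals $-(\varphi\mathbf u,\nabla\mu)$, and the approximations of $\varphi\mathbf u$ converge strongly in $L^2(\Omega\times I)$. For $d=2$ and constant $\nu$ the weak solution is unique [10], since $U$ cancels in the equation for a difference.

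A weak solution may be stopped at any time and continued by a weak solution starting from the state reached. The result is again a weak solution. We construct our controls in stages, and any weak solution may be chosen at each stage.

From (2.3) we obtain
$$\|\mathbf u(t)\|^2+\nu_0\int_s^t\|\nabla\mathbf u\|^2\le\|\mathbf u(s)\|^2+\nu_0^{-1}\int_s^t\|\nabla\varphi\|_{L^4}^4.\tag{2.4}$$
Let $\mathcal E=\frac12\|\mathbf u\|^2+\frac12\|\nabla\varphi\|^2+\int_\Omega F(\varphi)$. Taking $\xi=\mu$ in (2.1) and adding (2.3) gives
$$\mathcal E(t)+\int_{t_0}^t\|\nabla\mu\|^2\le\mathcal E(t_0)+\int_{t_0}^t(U,\mu).\tag{2.5}$$

The space $H^2$ is an algebra and $X\subset L^4H^2$. Hence, on intervals of length at most one,
$$\begin{gathered}\|fg\|_{L^2H^2}+\|\nabla f\otimes\nabla g\|_{L^2L^2}\le C\|f\|_X\|g\|_X,\\ \|\nabla(fgh)\|_{L^2L^2}\le C\|f\|_X\|g\|_X\|h\|_X,\qquad\|f\mathbf u\|_{L^2L^2}\le C\|f\|_X\|\mathbf u\|_Y.\end{gathered}\tag{2.6}$$

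**Lemma 2.3** (*A linear estimate, uniform in $c$*). Let $c\in\mathbb R$ and $\mathcal L=A^2+(3c^2-1)A$. Suppose that, on an interval $[0,\tau]$ with $\tau\le1$,
$$\rho'+\mathcal L\rho=G_0+\nabla\cdot\mathbf G_1+c\Delta G_2,$$
where $G_2\in L^2H^2_N$ and $\langle\nabla\cdot\mathbf G_1,\xi\rangle=-(\mathbf G_1,\nabla\xi)$. Then, with $C=C(\Omega)$,
$$\|\rho\|_X\le C\big(\|\rho(0)\|_V+\|G_0\|_{L^1V}+\|\mathbf G_1\|_{L^2L^2}+\|G_2\|_{L^2H^2}\big).$$

*Proof.* Testing with $\rho-\Delta\rho$ gives
$$\begin{aligned}&\tfrac12\tfrac d{dt}\|\rho\|_V^2+\|\nabla\Delta\rho\|^2+3c^2(\|\nabla\rho\|^2+\|\Delta\rho\|^2)\\&\quad=\|\nabla\rho\|^2+(G_0,\rho)_V-(\mathbf G_1,\nabla\rho-\nabla\Delta\rho)-c(\nabla G_2,\nabla\rho)-c(\Delta G_2,\Delta\rho).\end{aligned}$$
The last two terms are at most $c^2(\|\nabla\rho\|^2+\|\Delta\rho\|^2)+C\|G_2\|_{H^2}^2$. Young's and Gronwall's inequalities and elliptic regularity complete the proof. ∎

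## 3. Tracking of the Velocity by a Mass Source

### 3.1 Density of the mean capillary forces

For $\sigma\in\mathbb R$, let $\mathcal W_\sigma$ be the space of mean-zero solutions of
$$i\sigma f-\Delta f=g\ \text{ in }\Omega,\qquad\partial_nf=0\ \text{ on }\partial\Omega,$$
where $g$ ranges over the mean-zero functions in $C_c^\infty(\omega;\mathbb C)$. For fixed $g$, the solution is smooth and depends continuously on $\sigma\in\mathbb R$ in every Sobolev norm. Define $\mathcal F(f)\in\mathbb V_{div}'$ by
$$\langle\mathcal F(f),\mathbf z\rangle=\operatorname{Re}\int_\Omega(\nabla f\otimes\nabla f^*):D\mathbf z.$$
For $\sigma\neq0$, this is the time average of the capillary force of the wave $\sqrt2\operatorname{Re}(e^{i\sigma t}f)$.

For open $O\subset\Omega$, let $\mathcal H(O)$ be the set of real $h\in C^\infty(\overline\Omega)$ with $\partial_nh=0$ and $\Delta h\in C_c^\infty(O)$. Up to constants, $\mathcal H(\omega)$ consists of the real elements of $\mathcal W_0$.

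**Lemma 3.1.** Let $\mathbf y\in\mathbb G_{div}\cap H^1$ vanish in $\omega$. If
$$\beta(h_1,h_2):=\int_\Omega h_1\,\mathbf y\cdot\nabla h_2=0\qquad\text{for all }h_1,h_2\in\mathcal H(\omega),$$
then $\mathbf y=\mathbf 0$.

*Proof.* Consider the largest open subset of $\Omega$ on which $\mathbf y$ vanishes, and let $O$ be its component containing $\omega$.

*Step 1: $\beta$ vanishes on $\mathcal H(O)\times\mathcal H(O)$.* Fix $h_2\in\mathcal H(\omega)$, and let $p\in H^2_N$ solve $-\Delta p=\mathbf y\cdot\nabla h_2$. Then $\beta(h_1,h_2)=-(\Delta h_1,p)$, so the hypothesis says that $p$ is constant in $\omega$. Since $p$ is harmonic in $O$, it is constant there. Thus $\beta=0$ on $\mathcal H(O)\times\mathcal H(\omega)$. The form $\beta$ is antisymmetric, so the same argument extends the second variable.

*Step 2: spherical means.* Suppose that $O\ne\Omega$. Choose $a_0\in O$ near a point of $\Omega\cap\partial O$, so that
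$$r_0:=\operatorname{dist}(a_0,\Omega\setminus O)<\ell_0:=\operatorname{dist}(a_0,\partial\Omega).$$
Choose $r_1<r_0<R<\ell_1<\ell_0$ with $R^2<r_1\ell_1$. For $a$ near $a_0$ we have $B(a,r_1)\Subset O$ and $B(a,\ell_1)\Subset\Omega$. Fix such an $a$ and take it as the origin.

For $k\ge1$, let $Y_1,\dots,Y_{n_k}$ be a real orthonormal basis of the spherical harmonics of degree $k$, for the normalized surface measure. Put
$$\gamma=k+d-2,\qquad N=2\gamma+2,\qquad \hat x=x/|x|,\qquad q_j=|x|^{-\gamma}Y_j(\hat x).$$
Let $q$ be one of the functions $q_j$ or $\partial_iq_j$. It is harmonic away from $0$ and homogeneous of a degree different from $2-d$. Its flux through $\partial\Omega$ is therefore zero. So there is a mean-zero harmonic function $q^\sharp$ in $\Omega$ with $\partial_nq^\sharp=-\partial_nq$, and
$$\|q^\sharp\|_{H^1(\Omega)}\le Ck^C\ell_1^{-k},\qquad\|q\|_{H^1(\Omega\setminus B(0,r_1))}\le Ck^Cr_1^{-k}.$$
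After cutting off $q$ inside $B(0,r_1)$, the function $q+q^\sharp$ belongs to $\mathcal H(O)$. Since $\mathbf y\in L^4$ vanishes in that ball, Step 1 gives
$$\Big|\int_\Omega\partial_iq_j\;\mathbf y\cdot\nabla q_j\Big|\le Ck^C(r_1\ell_1)^{-k}.\tag{3.1}$$

By the addition theorem and rotation invariance,
$$\frac1{n_k}\sum_j\nabla q_j\otimes\nabla q_j=|x|^{-N}\Big[\gamma^2\,\hat x\otimes\hat x+\frac{k\gamma}{d-1}(I-\hat x\otimes\hat x)\Big].$$
The identity $\int\mathbf y\cdot\nabla(x_i|x|^{-N})=0$ gives $N\int|x|^{-N}\hat x_i(\hat x\cdot\mathbf y)=\int|x|^{-N}y_i$. Hence the average over $j$ of the integrals in (3.1) equals
$$\Big[\frac{\gamma^2}N+\frac{k\gamma}{d-1}\Big(1-\frac1N\Big)\Big]\int_\Omega|x|^{-N}y_i.$$
The bracket is at least $1/4$. Therefore
$$\Big|\int_\Omega|x|^{-2k}\,|x|^{2-2d}y_i\,dx\Big|\le CR^{-2k}\qquad(k\ge1).$$
These integrals are the moments of a compactly supported measure on $\mathbb R$, namely the image of $|x|^{2-2d}y_i\,dx$ under $x\mapsto|x|^{-2}$. Its Fourier transform thus has exponential type at most $R^{-2}$. By the Paley–Wiener theorem, the measure is supported in $[-R^{-2},R^{-2}]$.

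*Step 3: conclusion.* Let $\mathcal G$ be the set of $G\in C^\infty(\mathbb R)$ which vanish on $[R^2,\infty)$. For a multi-index $\alpha$, put
$$I_\alpha(a,G)=\int_\Omega\mathbf y(x)(x-a)^\alpha G(|x-a|^2)\,dx.$$
By Step 2, $I_0(a,G)=0$ for all $G\in\mathcal G$ and all $a$ near $a_0$. Moreover,
$$\partial_{a_i}I_\alpha(a,G)=-\alpha_iI_{\alpha-e_i}(a,G)-2I_{\alpha+e_i}(a,G'),$$
and every element of $\mathcal G$ has a primitive in $\mathcal G$. By induction, all $I_\alpha$ vanish. Density of polynomials gives $\mathbf y=\mathbf 0$ in $B(a_0,R)$. This ball then lies in $O$, which contradicts $R>r_0$. ∎

**Theorem 3.2** (*Density of the mean forces*). The finite sums $\sum_j\mathcal F(f_j)$, with $\sigma_j\in\mathbb R$ and $f_j\in\mathcal W_{\sigma_j}$, are dense in $\mathbb V_{div}'$.

*Proof.* These sums form a convex cone. By the Hahn–Banach theorem, it suffices to show that $\mathbf z\in\mathbb V_{div}$ vanishes if
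$$\langle\mathcal F(f),\mathbf z\rangle\ge0\qquad\text{for all }\sigma\in\mathbb R,\ f\in\mathcal W_\sigma.\tag{3.2}$$

*Step 1: $\mathbf z$ is rigid in $\omega$.* Fix a nonzero radial function $b\in C_c^\infty(B(0,1))$. For a unit vector $e$, put
$$\zeta_{a,e,r}(x)=r^{1-d/2}(e\cdot\nabla b)\big((x-a)/r\big).$$
By Plancherel's formula, $b$ can be normalized so that
$$\int\nabla\zeta_{a,e,r}\otimes\nabla\zeta_{a,e,r}=\tfrac12I+e\otimes e.\tag{3.3}$$
For $a\in\omega$ and small $r$, we have $\zeta_{a,e,r}\in\mathcal W_0$. Let $r\to0$ in (3.2) at a Lebesgue point $a$ of $D\mathbf z$. Since $D\mathbf z$ has zero trace, we get $D\mathbf z(a)e\cdot e\ge0$ for all $e$, and then $D\mathbf z(a)=0$. So $\mathbf z$ coincides in $\omega$ with an infinitesimal rigid motion $\mathbf r$.

Put $\mathbf y=\mathbf z-\mathbf r$. Then $D\mathbf y=D\mathbf z$, and integration by parts gives
$$\langle\mathcal F(f),\mathbf z\rangle=-\operatorname{Re}\int_\Omega\Delta f\;\mathbf y\cdot\nabla f^*+\frac12\int_{\partial\Omega}(\mathbf r\cdot\mathbf n)|\nabla f|^2.\tag{3.4}$$
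In the first integral $\Delta f$ may be replaced by $i\sigma f$, because $\mathbf y=\mathbf 0$ in $\omega$.

*Step 2: $\mathbf y$ is tangent to the wall.* We claim that the traces of $\mathcal H(\omega)$ are dense in $H^1(\partial\Omega)$. Let $\ell\in H^{-1}(\partial\Omega)$ annihilate them; in particular it annihilates constants. By elliptic regularity, there is $p\in L^2(\Omega)$ with $\ell(h)=(p,\Delta h)$ for all $h\in H^2_N$. This function is harmonic in $\Omega$ and constant in $\omega$. Hence it is constant, and $\ell=0$.

Taking $\sigma=0$ in (3.2) and (3.4), we obtain
$$\int_{\partial\Omega}(\mathbf r\cdot\mathbf n)|\nabla_{\partial\Omega}h|^2\ge0\qquad\text{for every }h\in H^1(\partial\Omega).$$
Thus $\mathbf r\cdot\mathbf n\ge0$. The integral of $\mathbf r\cdot\mathbf n$ is zero, so $\mathbf r\cdot\mathbf n=0$ and $\mathbf y\in\mathbb G_{div}$.

*Step 3: small frequencies.* Now (3.2) reads
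$$\sigma\operatorname{Re}\Big(i\int_\Omega f\,\mathbf y\cdot\nabla f^*\Big)\le0.$$
Let $h_1,h_2\in\mathcal H(\omega)$ have mean zero, and fix $g=-\Delta(h_1+ih_2)$. Divide by $\sigma$ and let $\sigma\to0$ from both sides. Since $f\to h_1+ih_2$, we find $2\beta(h_1,h_2)=0$. Adding constants does not change $\beta$, so Lemma 3.1 gives $\mathbf y=\mathbf 0$. Hence $D\mathbf z=0$ and $\mathbf z=\mathbf 0$. ∎

### 3.2 The system at large mean concentration

**Lemma 3.3.** For every $B\ge1$ there are constants $m_B$ and $C_B$ with the following property. Let $0<T\le B$, and let $M\in C^1([0,T])$ satisfy
$$m:=\min M\ge m_B,\qquad|M'|\le M^{3/2}.$$
Put $\kappa=3M^2-1$. Let $\Phi$ be smooth, with $\overline\Phi=0$, $\partial_n\Phi=\partial_n\Delta\Phi=0$ and $\|\Phi(t)\|_{C^4}\le B$. Let $U$ be admissible, with
$$\overline U=M',\qquad\|U-M'-\Phi'+\kappa\Delta\Phi\|\le BM^{3/2}.$$
Let $(\varphi,\mathbf u)$ be a weak solution and put $\rho=\varphi-M-\Phi$. Assume that $\overline\rho(0)=0$, $\|\nabla\rho(0)\|\le B$ and $\|\mathbf u(0)\|\le Bm$. Then
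$$\|\nabla\rho(t)\|^2\le\|\nabla\rho(0)\|^2e^{-\lambda_1m^2t}+\frac{C_B}m,\qquad\int_0^T\|\nabla\rho\|_{L^4}^4\le\frac{C_B}m.\tag{3.5}$$
If $\Phi=0$, then also
$$\|\mathbf u(t)\|^2+\nu_0\int_0^t\|\nabla\mathbf u\|^2\le\|\mathbf u(0)\|^2+\frac{C_B}m.\tag{3.6}$$

*Proof.* Put $\psi=\Phi+\rho$. The mean of $\rho$ remains zero, and
$$\rho'+\Delta^2\rho-\kappa\Delta\rho=G-\mathbf u\cdot\nabla\rho+\Delta(3M\psi^2+\psi^3),$$
where
$$G=U-M'-\Phi'+\kappa\Delta\Phi-\Delta^2\Phi-\mathbf u\cdot\nabla\Phi.$$
Write
$$a_1=\|\nabla\rho\|,\qquad a_2=\|\Delta\rho\|,\qquad a_3=\|\nabla\Delta\rho\|,\qquad\mathcal D=a_3^2+M^2a_2^2.$$
Then $\lambda_1a_1^2\le a_2^2\le a_1a_3$.

We work on the maximal interval on which $a_1\le2B$ and $\int_0^t\|\nabla\rho\|_{L^4}^4\le1$. There (2.4) gives $\|\mathbf u\|\le C_Bm$, so $\|G\|\le C_BM^{3/2}$.

Test the equation with $-\Delta\rho$. The transport term satisfies
$$|(\mathbf u\cdot\nabla\rho,\Delta\rho)|\le\|\mathbf u\|\|\nabla\rho\|_{L^6}\|\Delta\rho\|_{L^3}\le C_BMa_2^{3/2}a_3^{1/2}\le C_BM^{-1/2}\mathcal D.$$
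Agmon's inequality gives $\|\psi\|_{L^\infty}\le C_B(1+a_2)^{1/2}$. Also $\|\Delta(\psi^k)\|\le C\|\psi\|_{L^\infty}^{k-1}\|\psi\|_{H^2}$ for $k=2,3$. Using $a_2^2\le2Ba_3$, we get
$$|(\Delta(3M\psi^2+\psi^3),\Delta\rho)|\le C_B(Ma_2+Ma_2^{5/2}+a_2^3)\le C_BMa_2+C_BM^{-1/2}\mathcal D.$$
Finally, $(\|G\|+C_BM)a_2\le M^2a_2^2+C_BM$ and $\kappa\ge2M^2$. For $m_B$ large, it follows that
$$(a_1^2)'+\mathcal D\le C_BM.\tag{3.7}$$
Since $\mathcal D\ge\lambda_1M^2a_1^2$ and $M\le M^2/m$, this proves the first estimate in (3.5).

For the second estimate, the Gagliardo–Nirenberg inequality gives
$$\|\nabla\rho\|_{L^4}^4\le Ca_1a_2^3\le Ca_1^2a_2a_3\le Ca_1^2\mathcal D/M.$$
Multiplying (3.7) by $a_1^2/M$, we find
$$\Big(\frac{a_1^4}{2M}\Big)'+\frac{a_1^2\mathcal D}M\le C_Ba_1^2+\frac{a_1^4|M'|}{2M^2}\le C_Ba_1^2.$$
Integration and the first estimate now give the second. For $m_B$ large, (3.5) strictly improves the two conditions defining the maximal interval, which is therefore $[0,T]$. Estimate (3.6) follows from (2.4). ∎

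The next result raises the mean concentration as far as we wish, with a bound on the velocity that does not depend on the level reached.

**Proposition 3.4** (*Raising the concentration*). Let $(\varphi_0,\mathbf u_0)\in V\times\mathbb G_{div}$ and $0<\tau\le1$. There is a constant $R$ such that, for every sufficiently large $M$, some admissible control, weak solution and time $t_M\le3\tau$ satisfy
$$\overline\varphi(t_M)=M,\qquad\|\nabla\varphi(t_M)\|+\|\nabla\mathbf u(t_M)\|\le R.$$

*Proof. Step 1.* Take $U=L\chi$ on $[0,\tau]$, with $L\ge1$. In this step, constants may depend on the data and on $\tau$, but not on $L$. Put $P(t)=\overline\varphi(t)=\overline{\varphi_0}+Lt$, $\psi=\varphi-P$, and
$$E=\mathcal E-|\Omega|F(P),\qquad Z=\int_\Omega(P^2\psi^2+\psi^4).$$
Since $\overline\psi=0$,
$$\int_\Omega(F(\varphi)-F(P))=\frac14\int_\Omega\psi^2(6P^2+4P\psi+\psi^2-2)\ge-C.$$
Thus $E\ge\frac12\|\mathbf u\|^2-C$. Inequality (2.5) becomes
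$$E(t)+\int_0^t\|\nabla\mu\|^2\le E(0)+L\int_0^t\Big[(\chi-1,\mu)+\int_\Omega(3P\psi^2+\psi^3)\Big].\tag{3.8}$$
We have $3P^2+3P\psi+\psi^2\ge(P^2+\psi^2)/6$. Computing $(\mu,\psi)$ therefore gives
$$\|\nabla\psi\|^2+Z/6\le C\|\nabla\mu\|\|\psi\|+\|\psi\|^2.\tag{3.9}$$
As $\|\psi\|\le CZ^{1/4}$, this implies $Z^{3/4}\le C(1+\|\nabla\mu\|)$. Hence
$$\Big|\int_\Omega(3P\psi^2+\psi^3)\Big|\le CZ^{1/2}\|\psi\|\le C(1+\|\nabla\mu\|).$$
Also $|(\chi-1,\mu)|\le C\|\nabla\mu\|$. So (3.8) yields
$$\sup_{[0,\tau]}\|\mathbf u\|^2+\int_0^\tau\|\nabla\mu\|^2\le CL^2.$$

Choose $t_1\in[\tau/2,\tau]$ at which (3.9) holds and $\|\nabla\mu(t_1)\|\le CL$. For large $L$ we have $M_1:=P(t_1)\ge L\tau/4$ and $M_1^2\ge12$. Then (3.9) gives $\|\nabla\psi(t_1)\|\le C\|\nabla\mu(t_1)\|/M_1$. Thus, for some $B\ge1+\|\chi-1\|$ independent of $L$,
$$\|\nabla\varphi(t_1)\|\le B,\qquad\|\mathbf u(t_1)\|\le BM_1.$$
Fix $L$ so large that $M_1\ge m_B$ and $2M_1^{-1/2}\le\tau$.

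*Step 2.* Restart at $t_1$ with $U=P'\chi$, where now $P'=P^{3/2}$ and $P(t_1)=M_1$. Any level $M>M_1$ is reached after a time less than $2M_1^{-1/2}$. Lemma 3.3 with $\Phi=0$ bounds $\|\nabla\varphi\|$ and $\|\mathbf u\|$ at that time, independently of $M$.

*Step 3.* Take $U=0$ for a further time $\tau$. For large $M$, Lemma 3.3 applies with a larger $B$ that is independent of $M$. It bounds $\sup\|\nabla\varphi\|$ and $\int\|\nabla\mathbf u\|^2$ on this interval. Choose $t_M$ in the interval such that $\|\nabla\mathbf u(t_M)\|^2$ is at most its time average. ∎

### 3.3 The tracking theorem

**Theorem 3.5** (*Tracking of an arbitrary velocity*). Assume [A1]. Let $(\varphi_0,\mathbf u_0)\in V\times\mathbb G_{div}$, $0<\tau<T$, $\mathbf u_d\in C([\tau,T];\mathbb G_{div})$ and $\varepsilon>0$. Then there are an admissible control and a weak solution of (1.1)–(1.3) such that
$$\sup_{\tau\le t\le T}\|\mathbf u(t)-\mathbf u_d(t)\|\le\varepsilon.$$
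More precisely, there is a sequence of such solutions along which $\overline\varphi(T)\to+\infty$ and $\|\nabla\varphi(T)\|$ stays bounded.

*Proof. Step 1: the reference flow.* Proposition 3.4 provides levels $M_n\to\infty$, times $t_n\le\tau/2$ and solutions $(\varphi_n,\mathbf u_n)$ with $\overline{\varphi_n}(t_n)=M_n$, for which $\|\nabla\varphi_n(t_n)\|+\|\nabla\mathbf u_n(t_n)\|$ is bounded. Along a subsequence, $\mathbf u_n(t_n)\to\mathbf u_*$ in $\mathbb G_{div}$, with $\mathbf u_*\in\mathbb V_{div}$.

Choose a continuous, piecewise affine path $\mathbf v:[0,T]\to\mathbb V_{div}$ such that $\mathbf v=\mathbf u_*$ on $[0,\tau/2]$ and $\|\mathbf v-\mathbf u_d\|\le\varepsilon/2$ on $[\tau,T]$. Define $\mathbf f\in L^2(0,T;\mathbb V_{div}')$ by
$$\langle\mathbf f,\mathbf z\rangle=(\mathbf v',\mathbf z)+2\nu_+(D\mathbf v,D\mathbf z)+((\mathbf v\cdot\nabla)\mathbf v,\mathbf z).$$

Let $\eta>0$. Approximate $\mathbf f$ by a step function, and apply Theorem 3.2 to its values. This gives finitely many $f_j\in\mathcal W_{\sigma_j}$ and real $\theta_j\in C^\infty([0,T])$ with
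$$\Big\|\mathbf f-\sum_j\theta_j^2\mathcal F(f_j)\Big\|_{L^2(0,T;\mathbb V_{div}')}<\eta.\tag{3.10}$$
Put $g_j=(i\sigma_j-\Delta)f_j$. By perturbing the $\sigma_j$ with the $g_j$ fixed, we may assume that the numbers $|\sigma_j|$ are distinct and nonzero.

*Step 2: the control.* On $[t_n,T]$, put $\kappa_n=3M_n^2-1$ and
$$U_n=\sqrt2\,\kappa_n\sum_j\theta_j\operatorname{Re}(e^{i\sigma_j\kappa_nt}g_j),\qquad\Phi_n=\sqrt2\sum_j\theta_j\operatorname{Re}(e^{i\sigma_j\kappa_nt}f_j).$$
The control $U_n$ is admissible and has mean zero. The residual $U_n-\Phi_n'+\kappa_n\Delta\Phi_n$ contains only the terms with $\theta_j'$, so it is bounded. Since $\Delta f_j=i\sigma_jf_j$ near the wall, we have $\partial_n\Delta\Phi_n=0$.

Lemma 3.3 therefore applies with $B$ independent of $n$. It shows that $\varphi_n-M_n$ is bounded in $C([t_n,T];V)$, and that
$$\|\nabla\varphi_n\otimes\nabla\varphi_n-\nabla\Phi_n\otimes\nabla\Phi_n\|_{L^2L^2}\to0.\tag{3.11}$$
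In particular $\varphi_n\to+\infty$ in measure, so
$$\|(\nu(\varphi_n)-\nu_+)D\mathbf v\|_{L^2L^2}\to0.\tag{3.12}$$
By (2.4) and (2.2), the field $\mathbf w_n=\mathbf u_n-\mathbf v$ is bounded in $Y([t_n,T])$, and $\mathbf w_n'$ is bounded in $L^{4/3}\mathbb V_{div}'$.

*Step 3: averaging.* Combine (2.3) with (2.2) tested by $\mathbf v$. This gives
$$\begin{aligned}\tfrac12\|\mathbf w_n(t)\|^2+\nu_0\int_{t_n}^t\|\nabla\mathbf w_n\|^2\le{}&\tfrac12\|\mathbf w_n(t_n)\|^2+\int_{t_n}^t\big[(\nabla\varphi_n\otimes\nabla\varphi_n,\nabla\mathbf w_n)-\langle\mathbf f,\mathbf w_n\rangle\big]\\&-\int_{t_n}^t\big[((\mathbf w_n\cdot\nabla)\mathbf v,\mathbf w_n)+2((\nu(\varphi_n)-\nu_+)D\mathbf v,D\mathbf w_n)\big].\end{aligned}$$
The difference
$$\nabla\Phi_n\otimes\nabla\Phi_n-\sum_j\theta_j^2\operatorname{Re}(\nabla f_j\otimes\nabla f_j^*)$$
is a finite sum of terms $\theta(t)e^{i\alpha\kappa_nt}\Sigma(x)$, with $\alpha\ne0$ and with $\theta,\Sigma$ smooth and independent of $n$. By the bounds of Step 2, the functions
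$$t\mapsto(\Sigma,\nabla\mathbf w_n(t))=-(\nabla\cdot\Sigma,\mathbf w_n(t))$$
are bounded and equicontinuous. The Arzelà–Ascoli theorem and the Riemann–Lebesgue lemma show that the integrals of these oscillating terms tend to zero, uniformly in $t$.

Furthermore,
$$|((\mathbf w_n\cdot\nabla)\mathbf v,\mathbf w_n)|\le\tfrac{\nu_0}2\|\nabla\mathbf w_n\|^2+C\|\nabla\mathbf v\|^4\|\mathbf w_n\|^2.$$
Using (3.10)–(3.12) and Gronwall's inequality, we conclude that
$$\limsup_{n\to\infty}\ \sup_{[t_n,T]}\|\mathbf w_n\|\le C\eta,$$
where $C$ depends on $\mathbf v$ but not on $\eta$. It remains to choose $\eta$ with $C\eta<\varepsilon/2$. ∎

## 4. Exact Controllability to Homogeneous States

### 4.1 Local controllability, uniformly in the target

For $\Lambda\ge1$, let $E_\Lambda$ and $N_\Lambda$ be the spans of the eigenfunctions of $\mathcal S$ and of $A$, respectively, with eigenvalues at most $\Lambda$. Let $\Pi_\Lambda$ be the orthogonal projection onto $N_\Lambda$. We have $\dim E_\Lambda\le C\Lambda^{d/2}$. On both spaces, elliptic regularity gives $\|\cdot\|_{C^2}\le C\Lambda^2\|\cdot\|$.

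**Lemma 4.1** (*Action on the low modes*). There is a constant $C$ such that the following holds with $K=e^{C\Lambda^{3/4}}$.

(i) For every $\mathbf v\in\mathbb G_{div}$ there are $\zeta_1,\dots,\zeta_J\in C_c^\infty(\omega)$, with $J\le K$ and $\|\zeta_j\|_{C^5}\le K\|\mathbf v\|^{1/2}$, such that
$$\sum_j(\nabla\zeta_j\otimes\nabla\zeta_j,\nabla\mathbf z)=(\mathbf v,\mathbf z)\qquad\text{for all }\mathbf z\in E_\Lambda.$$

(ii) For every $k\in N_\Lambda$ there is $g\in C_c^\infty(\omega)$ with $\Pi_\Lambda g=k$ and $\|g\|_{C^1}\le K\|k\|$.

*Proof.* (i) Let $\mathbf z\in E_\Lambda$ with $\|\mathbf z\|=1$. We use Proposition A.1 and the fact that $D\mathbf z$ has zero trace. They give a point $a\in\omega_0$ and a unit vector $e$ with
$$D\mathbf z(a)e\cdot e\ge2/K_0,\qquad K_0=e^{C_0\Lambda^{3/4}}.$$
Take $r=(C_1K_0\Lambda^2)^{-1}$ with $C_1$ large. Then $\zeta=\zeta_{a,e,r}$ is supported in $\omega$, and (3.3) gives
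$$(\nabla\zeta\otimes\nabla\zeta,\nabla\mathbf z)\ge D\mathbf z(a)e\cdot e-C\Lambda^2r\ge1/K_0.$$

Let $\mathbf b(a,e)\in E_\Lambda$ represent the functional $\mathbf z\mapsto(\nabla\zeta_{a,e,r}\otimes\nabla\zeta_{a,e,r},\nabla\mathbf z)$. As $a$ ranges over the closure of $\omega_0$ and $e$ over the unit sphere, these vectors form a compact set. By separation, its convex hull contains the ball of radius $1/K_0$ in $E_\Lambda$.

By Carathéodory's theorem, the projection of $\mathbf v$ onto $E_\Lambda$ equals $\sum_j\alpha_j\mathbf b(a_j,e_j)$. The sum has at most $\dim E_\Lambda+1$ terms, and $0\le\alpha_j\le K_0\|\mathbf v\|$. Take $\zeta_j=\sqrt{\alpha_j}\,\zeta_{a_j,e_j,r}$.

(ii) By Proposition A.1, the symmetric operator $\Pi_\Lambda\chi\Pi_\Lambda$ on $N_\Lambda$ is bounded below by $e^{-C\Lambda^{3/4}}$. Take $g=\chi(\Pi_\Lambda\chi\Pi_\Lambda)^{-1}k$. ∎

**Theorem 4.2** (*Local exact controllability*). Assume [A1]. For every $T>0$ there is $\delta(T)>0$ with the following property. If $c\in\mathbb R$ and
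$$\|\varphi_0-c\|_V+\|\mathbf u_0\|\le\delta(T),$$
then there are an admissible control and a weak solution with $(\varphi,\mathbf u)(T)=(c,\mathbf 0)$. The radius $\delta(T)$ does not depend on $c$.

*Proof.* With $\psi=\varphi-c$ and $\mathcal L$ as in Lemma 2.3, equation (1.1) reads
$$\psi'+\mathcal L\psi=-\nabla\cdot(\psi\mathbf u)+\Delta(3c\psi^2+\psi^3)+U.$$
Note that $\mathcal L\ge A^2-A\ge-1/4$. For a large integer $n$, put
$$\varepsilon=\varepsilon_n=e^{-n^{10}},\qquad\Lambda=n^{12},\qquad\tau=n^{-2},\qquad h=\varepsilon^{1/4}<\tau/2.$$
We write $a\lesssim b$ if $a\le e^{Cn^9}b$, with $C$ independent of $n$ and $c$. In particular, $K\lesssim1$.

Assume that $\|\psi(0)\|_V+\|\mathbf u(0)\|\le\varepsilon_n$. We shall reduce this bound to $\varepsilon_{n+1}$ in time $\tau$.

*Step 1: the control.* Apply Lemma 4.1(i) to $\mathbf v=-\mathbf u(0)$. Choose functions $\theta_j\in C_c^\infty(0,h)$ with disjoint supports, such that
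$$\int\theta_j^2=1,\qquad|\theta_j|\lesssim h^{-1/2},\qquad|\theta_j'|\lesssim h^{-3/2}.$$
Put $\Phi=\sum_j\theta_j\zeta_j$. Then
$$\|\Phi\|_{L^\infty C^5}\lesssim\varepsilon^{3/8},\qquad\|\Phi'\|_{L^\infty C^1}\lesssim\varepsilon^{1/8},\qquad\|\nabla\cdot(\nabla\Phi\otimes\nabla\Phi)\|_{L^1L^2}\lesssim\varepsilon,\tag{4.1}$$
$$\int_0^h(\nabla\Phi\otimes\nabla\Phi,\nabla\mathbf z)\,dt=-(\mathbf u(0),\mathbf z)\qquad(\mathbf z\in E_\Lambda).\tag{4.2}$$

Next, let $g$ be given by Lemma 4.1(ii) for
$$k=-\Big(\frac1h\int_0^he^{t\mathcal L}dt\Big)^{-1}\Pi_\Lambda\psi(0).$$
The operators here act on $N_\Lambda$, and $\|k\|\le e^{1/4}\varepsilon$. Put $U_1=h^{-1}\mathbf 1_{(0,h)}g$, and let $\rho_1$ solve
$$\rho_1'+\mathcal L\rho_1=U_1,\qquad\rho_1(0)=\psi(0).$$
Duhamel's formula gives $\Pi_\Lambda\rho_1(h)=0$. By Lemma 2.3 and the decay of the high modes,
$$\|\rho_1\|_X\lesssim\varepsilon,\qquad\|\rho_1(\tau)\|_V\lesssim e^{-(\Lambda^2-\Lambda)\tau/2}\varepsilon\le\varepsilon^2.\tag{4.3}$$
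We use the control
$$U=U_1+\Phi'+\mathcal L\Phi-\Delta(3c\Phi^2+\Phi^3).$$
It is supported in $\omega$, and $\|U\|_{L^\infty W^{1,\infty}}\lesssim(1+c^2)\varepsilon^{1/8}$.

*Step 2: the concentration.* Put $\rho=\psi-\Phi$ and $\Sigma=\nabla\psi\otimes\nabla\psi-\nabla\Phi\otimes\nabla\Phi$. Then
$$(\rho-\rho_1)'+\mathcal L(\rho-\rho_1)=-\nabla\cdot(\psi\mathbf u)+3c\Delta(\psi^2-\Phi^2)+\Delta(\psi^3-\Phi^3).$$
Consider an interval $[0,t]$ on which $\|\rho\|_X\le\varepsilon^{1/2}$. There $\|\psi\|_X\lesssim\varepsilon^{3/8}$. From (2.6), (2.3), (4.1) and Lemma 2.3, we obtain
$$\|\Sigma\|_{L^2L^2}\lesssim\varepsilon^{3/8}\|\rho\|_X,\qquad\|\mathbf u\|_Y\lesssim\varepsilon+\|\Sigma\|_{L^2L^2},\qquad\|\rho-\rho_1\|_X\lesssim\varepsilon^{3/8}(\|\rho\|_X+\|\mathbf u\|_Y).$$
For large $n$, these estimates and (4.3) give $\|\rho\|_X\lesssim\varepsilon$, and hence $\|\rho\|_X\le\varepsilon^{1/2}/2$. By continuity in $t$, they hold on all of $[0,\tau]$. Thus
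$$\|\rho\|_X+\|\mathbf u\|_Y\lesssim\varepsilon,\qquad\|\Sigma\|_{L^2L^2}+\|\rho-\rho_1\|_X\lesssim\varepsilon^{11/8}.\tag{4.4}$$
Since $\Phi(\tau)=0$, it follows that $\|\psi(\tau)\|_V\lesssim\varepsilon^{11/8}$.

*Step 3: the velocity.* Let $\mathbf u_\Lambda$ be the projection of $\mathbf u$ onto $E_\Lambda$. For $\mathbf z\in E_\Lambda$,
$$(\mathbf u_\Lambda'+\nu(c)\mathcal S\mathbf u_\Lambda,\mathbf z)=(\nabla\Phi\otimes\nabla\Phi,\nabla\mathbf z)+(\mathbf q,\mathbf z),$$
where $\mathbf q\in E_\Lambda$ is defined by
$$(\mathbf q,\mathbf z)=(\mathbf u\otimes\mathbf u+\Sigma,\nabla\mathbf z)-2((\nu(\varphi)-\nu(c))D\mathbf u,D\mathbf z).$$
We have $\|\nabla\mathbf z\|_{L^\infty}\lesssim\|\mathbf z\|$, and $\nu$ is Lipschitz. So (4.4) gives $\|\mathbf q\|_{L^1L^2}\lesssim\varepsilon^{11/8}$. Integrating over $(0,h)$ and using (4.2), we find
$$\|\mathbf u_\Lambda(h)\|\lesssim h\varepsilon+\varepsilon^{11/8}\lesssim\varepsilon^{5/4}.$$
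As $\Phi=0$ after time $h$, the bound $\|\mathbf u_\Lambda\|\lesssim\varepsilon^{5/4}$ holds on $[h,\tau]$.

On that interval, $\nabla\varphi\otimes\nabla\varphi=\Sigma$ and $\|\nabla\mathbf u\|^2\ge\Lambda(\|\mathbf u\|^2-\|\mathbf u_\Lambda\|^2)$. Since (2.4) holds for almost every $s$, Gronwall's lemma gives
$$\|\mathbf u(\tau)\|^2\le e^{-\nu_0\Lambda\tau/2}\|\mathbf u\|_{L^\infty L^2}^2+\sup_{[h,\tau]}\|\mathbf u_\Lambda\|^2+C\|\Sigma\|_{L^2L^2}^2\lesssim\varepsilon^{2+\nu_0/2}+\varepsilon^{5/2}.$$

*Step 4: iteration.* Put $\gamma=\frac14\min\{1,\nu_0\}$. Since $(n+1)^{10}-n^{10}\le Cn^9$, we have shown that
$$\|\psi(\tau)\|_V+\|\mathbf u(\tau)\|\le e^{Cn^9}\varepsilon_n^{1+\gamma}\le\varepsilon_{n+1}$$
for all $n\ge n_0$, where $n_0$ is independent of $c$.

Choose $n_1\ge n_0$ with $T_1:=\sum_{n\ge n_1}n^{-2}<T$, and put $\delta(T)=\varepsilon_{n_1}$. Carry out the construction successively for $n=n_1,n_1+1,\dots$. For fixed $c$, the controls are uniformly bounded in $W^{1,\infty}$. By (4.1) and (4.4), the $X\times Y$ norms of the pieces $(\psi,\mathbf u)$ are summable. Their concatenation is therefore a weak solution which reaches $(c,\mathbf 0)$ at time $T_1$. We continue it by this steady state, with $U=0$. ∎

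### 4.2 Global controllability

**Theorem 4.3** (*Global exact controllability*). Assume [A1].

(i) For every $T>0$ there is $c_*(T)$, depending only on $T,\Omega,\omega,\nu$, with the following property. For all $(\varphi_0,\mathbf u_0)\in V\times\mathbb G_{div}$ and all $|c|\ge c_*(T)$, there are an admissible control and a weak solution of (1.1)–(1.3) such that
$$\varphi(T)=c,\qquad\mathbf u(T)=\mathbf 0.$$

(ii) There is $T_0=T_0(\Omega,\omega,\nu)$ such that, for $T\ge T_0$, the same conclusion holds for all such data and all $c\in\mathbb R$.

*Proof.* (i) The target is a steady state, so we may assume $T\le1$. The substitution $(\varphi,U,\nu(\cdot))\mapsto(-\varphi,-U,\nu(-\,\cdot))$ preserves the system and [A1], so it suffices to treat $c>0$. Let $\delta=\delta(T/2)$.

Apply Theorem 3.5 on $[0,T/4]$ with $\mathbf u_d=\mathbf 0$. We reach states with $\|\mathbf u\|\le\delta/8$, with $\|\nabla\varphi\|$ bounded, and with arbitrarily large mean $M$. Next take $U=0$ for a time $T/8$. By (3.5) and (3.6), if $M>c$ is large enough, we then have
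$$\overline\varphi=M,\qquad\|\mathbf u\|\le\delta/4,\qquad\|\nabla\varphi\|^2\le1/c.$$

Now lower the mean from $M$ to $c$ with the control $U=P'\chi$, where $P'=-P^{3/2}$. This takes less time than $2c^{-1/2}$. For large $c$, Lemma 3.3 applies with $\Phi=0$, $m=c$ and $B=1+\|\chi-1\|$. At the end of this stage,
$$\|\varphi-c\|_V^2\le C/c,\qquad\|\mathbf u\|^2\le\delta^2/16+C/c,$$
where $C$ depends only on $\Omega,\omega,\nu$.

Choose $c_*(T)$ so large that, for $c\ge c_*(T)$, the lemma applies, the descent lasts at most $T/8$, and it ends with $\|\varphi-c\|_V+\|\mathbf u\|\le\delta$. None of these conditions involves the initial data. Theorem 4.2 completes the control in the remaining time.

(ii) Put $c_1=c_*(1)$. If $|c|\ge c_1$, use (i) with time one. Otherwise, first reach $(c_1,\mathbf 0)$ at time one. By Theorem 4.2, we can pass in unit time between any two homogeneous states whose concentrations differ by at most $\delta(1)|\Omega|^{-1/2}$. Hence we may take
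$$T_0=2+\frac{2c_1|\Omega|^{1/2}}{\delta(1)}.\qquad∎$$

### Concluding Remarks

For the model (1.1)–(1.3), the lack of a control in the momentum equation places no restriction on the velocities that can be approximately tracked. Theorem 4.3 also bears on the two costs of [8]. Suppose that $\mathbf u_d=\mathbf 0$, that all sensors have the same constant target, and that the box constraint on $U$ is removed. Then the control and all tracking errors can be made to vanish after time $T_0$. The infima of both costs thus remain bounded as the horizon tends to infinity.

We have not proved that a *fixed* concentration, such as $c=0$, can be reached from all data in arbitrarily short time. The global argument also relies on large values of $\varphi$, so it does not cover singular potentials.

## Appendix

The scalar inequality below is classical [17]. For Stokes eigenfunctions observed through the velocity itself, see [4]. We need observation through the symmetric gradient; a parabolic estimate of that kind is in [15, §2.3]. As in [6], we remove the pressure by taking the Laplacian. The exponent $3/4$ is sufficient for Section 4.

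**Proposition A.1.** There is $C=C(\Omega,\omega_0)$ such that, for $\Lambda\ge1$, $\mathbf z\in E_\Lambda$ and $k\in N_\Lambda$,
$$\|\mathbf z\|\le e^{C\Lambda^{3/4}}\|D\mathbf z\|_{L^2(\omega_0)},\qquad\|k\|\le e^{C\Lambda^{3/4}}\|k\|_{L^2(\omega_0)}.$$

*Proof.* Fix balls $\omega_2\Subset\omega_1\Subset\omega_0$. By [9], there is $\eta\in C^\infty(\overline\Omega)$ which is positive in $\Omega$, zero on $\partial\Omega$, and has no critical points outside $\omega_2$. Put
$$s_0=(1+\max\eta)^{1/2},\qquad Q=(-s_0-1,s_0+1)\times\Omega,\qquad Q_0=(-1,1)\times\omega_2.$$
We use two standard estimates.

*Interior Carleman estimate* [9, 17]. Let $\alpha=e^{\beta(\eta(x)-s^2)}$, with $\beta$ fixed and large. For all large $p$ and all $v\in C_c^\infty(Q)$,
$$\|e^{p\alpha}v\|_{L^2(Q)}\le C\|e^{p\alpha}(\partial_s^2+\Delta)v\|_{L^2(Q)}+C\|e^{p\alpha}v\|_{L^2(Q_0)}.\tag{A.1}$$

*Interior stability for the Cauchy problem* [1, 17]. There is $\vartheta\in(0,1)$ such that every harmonic $W\in H^1(Q)$ with $W(0,\cdot)=0$ satisfies
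$$\|W\|_{L^2(Q_0)}\le C\|W\|_{H^1(Q)}^{1-\vartheta}\|\partial_sW(0)\|_{L^2(\omega_1)}^\vartheta.\tag{A.2}$$

*Step 1: harmonic extension.* Let $G_s(\lambda)=\sinh(s\sqrt\lambda)/\sqrt\lambda$, with $G_s(0)=s$. In the scalar case, put $w=k$ and $W(s)=G_s(A)k$. In the Stokes case, put $w=\Delta\mathbf z$ and $W(s)=\Delta G_s(\mathcal S)\mathbf z$. The pressure of a Stokes eigenfunction is harmonic. So in both cases $W$ is harmonic in $Q$, with $W(0)=0$ and $\partial_sW(0)=w$.

Normalize $\|w\|=1$. Elliptic regularity, together with $\|\mathcal S\mathbf z\|\le\|\Delta\mathbf z\|$, gives
$$\|w\|_{H^1}\le C\sqrt\Lambda,\qquad\|W(s)\|_{H^1}+\|\partial_sW(s)\|\le Ce^{|s|\sqrt\Lambda}\quad(|s|\le s_0+1),\tag{A.3}$$
and $\|W(s)-sw\|\le C\Lambda|s|^3$ for $|s|\le\Lambda^{-1/2}$.

The trace inequality gives $\int_{\{\eta<\ell\}}|w|^2\le C\ell\|w\|\|w\|_{H^1}$. This is at most $1/2$ for $\ell=b_0\Lambda^{-1/2}$, with $b_0$ small. Hence, for a small constant $b_1$,
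$$\|W\|_{L^2(Q_1)}\ge C^{-1}\Lambda^{-3/4},\qquad Q_1=\{|s|\le b_1\Lambda^{-1/2},\ \eta\ge\ell\}.$$
We also take $b_1^2\le b_0/2$, so that $\alpha\ge e^{\beta\ell/2}$ on $Q_1$.

*Step 2: cutting off near the wall.* Apply (A.1) to $v=\theta_0(s)\theta_1(\eta/\ell)W$. Here $\theta_0\in C_c^\infty(-s_0-1,s_0+1)$ equals one on $[-s_0,s_0]$. The smooth function $\theta_1$ vanishes near $0$ and equals one on $[1/8,\infty)$.

On the support of $(\partial_s^2+\Delta)v$, either $\eta\le\ell/8$ or $|s|\ge s_0$. In both cases $\alpha\le e^{\beta\ell/8}-b_2s^2$, for a fixed $b_2>0$. By (A.3) and the bound $|s|\sqrt\Lambda-pb_2s^2\le C\Lambda/p$, we get
$$C^{-1}\Lambda^{-3/4}\exp(pe^{\beta\ell/2})\le C\Lambda\exp\big(pe^{\beta\ell/8}+C\Lambda/p\big)+Ce^{Cp}\|W\|_{L^2(Q_0)}.$$
Take $p=L\Lambda^{3/4}$. Then
$$p(e^{\beta\ell/2}-e^{\beta\ell/8})\ge\tfrac38\beta b_0L\Lambda^{1/4},\qquad\Lambda/p=\Lambda^{1/4}/L.$$
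For $L$ large and independent of $\Lambda$, the first term on the right is absorbed. Thus $\|W\|_{L^2(Q_0)}\ge e^{-C\Lambda^{3/4}}$. By (A.2) and (A.3),
$$\|w\|_{L^2(\omega_1)}\ge e^{-C\Lambda^{3/4}}.$$
This is the scalar inequality.

*Step 3: the symmetric gradient.* In the Stokes case, $w=2\nabla\cdot D\mathbf z$. Let $0\le\theta\in C_c^\infty(\omega_0)$ equal one on $\omega_1$. Then
$$\|w\|_{L^2(\omega_1)}^2\le-2(D\mathbf z,\nabla(\theta w))\le C\sqrt\Lambda\,\|D\mathbf z\|_{L^2(\omega_0)}.$$
Since $\|\mathbf z\|\le C\|\Delta\mathbf z\|=C$, the result follows. ∎
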